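# The Price of Approximation Oracles in Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a combinatorial semi-bandit with $m$ independent base arms, super arms of size at most $K$, minimum gap $\Delta$ and horizon $T$. Combinatorial Thompson sampling (CTS) has regret $O(m\log K\log T/\Delta)$, against $O(mK\log T/\Delta)$ for the CUCB policy. However, CUCB works with every approximation oracle and CTS does not. We ask whether a policy must choose between these two advantages.

The answer is yes for every policy that knows the problem only through the oracle. If such a policy guarantees approximation regret $T^{1-\gamma+o(1)}$, then its regret is $\Omega(\gamma mK\log T/\Delta)$ on some instance with independent arms and an exact oracle. A simple sampling policy matches this trade-off for all $\gamma\ge(\log K)/K$. For linear rewards, we prove the same lower bound for a broad class of arm-wise index policies.

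The answer is no once the policy can compare the oracle's proposal with its previous super arm. With one oracle call and two evaluations of the reward function per round, we obtain approximation regret $O(m(\log K\log T+K\log m)/\Delta)$, up to a term linear in $m$. This holds for every approximation oracle and every monotone Lipschitz reward.

## 1 Introduction

In the stochastic multi-armed bandit (MAB) problem, a player repeatedly pulls one of $m$ arms with unknown outcome distributions and tries to earn almost as much as the best arm [15]. In the combinatorial version (CMAB) with semi-bandit feedback, the player pulls a *super arm* of at most $K$ base arms and observes all their outcomes [3, 4]. There can be exponentially many super arms, so an efficient policy leaves the optimization to an *oracle*, which maps a vector of means to a good super arm. For NP-hard problems one usually has only a $\lambda$-approximation oracle, and regret is measured against $\lambda$ times the optimum.

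The two standard policies differ in the vector that they give to the oracle. CUCB [3] submits upper confidence bounds. Its approximation regret is $O(mK\log T/\Delta)$ for every oracle [14, 21]. CTS submits posterior samples. Wang and Chen [22] show that, when the arms are independent and the oracle is exact, CTS replaces the factor $K$ by $\log K$. They also construct an approximation oracle under which CTS has linear regret, and they attribute this to the difference between sampling and optimism.

These two findings raise a question: **is the failure under approximation oracles the price of saving the factor $K$?** There is no obvious link between them. The known $\Omega(mK\log T/\Delta)$ lower bound relies on correlated arms [14], while the counterexample of [22] concerns one algorithm and has $K=1$.

We first study *oblivious* policies, which know the super arms and the reward function only through the oracle. CUCB and CTS are both oblivious. We allow any amount of memory and any number of oracle calls. Fix any $\lambda<1$, and call a policy $\gamma$-tolerant if its approximation regret is always at most $T^{1-\gamma+o(1)}$. We show that an oblivious $\gamma$-tolerant policy pays $\Omega(\gamma mK\log T/\Delta)$, even on independent arms with an exact oracle. Hence an oblivious policy with the regret bound of CTS cannot guarantee approximation regret below $T^{1-O(\log K/K)}$. We also give an oblivious $\gamma$-tolerant policy whose leading term is $O(m(\gamma K+\log K)\log T/\Delta)$.

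We then show that a small step outside this class removes the trade-off. The new policy keeps its previous super arm, and switches only if the oracle proposes one with a larger confidence index. It has the leading term of CTS for every approximation oracle. Its $T$-independent term is polynomial, while that of CTS is exponential [22, 23].

Finally, we consider linear rewards, where every policy knows the reward function. We show that this knowledge alone does not help. If the input for each arm is an estimate built from that arm's own data, then tolerance forces this estimate to behave like an upper confidence bound, and the factor $\gamma K$ returns.

To summarize, we prove:

- (a) a lower bound for all oblivious policies (Theorem 1);
- (b) a matching upper bound (Theorem 2);
- (c) the independent-arm regret rate for arbitrary approximation oracles, with one oracle call per round (Theorem 3);
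- (d) the necessity of optimism for arm-wise policies with linear rewards (Theorem 4).

### 1.1 Related Work

The gain from independence was first obtained by ESCB [5, 7], which maximizes a joint confidence index over all super arms. Efficient versions exist for linear rewards on matroids [18], or when a budgeted linear problem can be solved [6]. The corresponding bounds for CTS are in [17, 22]. Zhang and Combes [24] remove the exponential term with boosted Gaussian samples, and Huang, Hu and Pan [12] give worst-case bounds for other Gaussian variants. Both papers assume linear rewards and exact maximization.

The closest earlier work is Perrault [16], which follows the study of the greedy oracle by Kong et al. [13]. It proves logarithmic approximation regret for CTS when the oracle is assembled from subproblems that are solved exactly. We assume nothing about the oracle except its ratio. To our knowledge, the best previous logarithmic bound in this generality is that of CUCB.

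Two lines of work study related limits in the classical MAB problem. Fan and Glynn [9] show that regret-optimal policies are fragile under misspecification. Gore and Kalyanakrishnan [10] study which local index rules can have logarithmic regret. Our lower bounds concern a different weakness, caused by the oracle.

We borrow several ideas. The lower bounds use the change of measure of Lai and Robbins [15]. One-sided random bonuses appear in [17, 20], and the technique of waiting for an optimistic sample comes from [1, 2]. Our index is a variant of the ESCB index, and our counting lemma combines the regret allocations of [21] and [22]. Keeping the better of a random proposal and the previous solution is the pick-and-compare rule, which Tassiulas [19] introduced for queue scheduling.

## 2 Model and Definitions

### 2.1 CMAB Problem Formulation

An instance consists of base arms $[m]$, a family $\mathcal I\subseteq2^{[m]}$ of super arms, a distribution $D$ on $[0,1]^m$ with mean $\boldsymbol\mu$, and an expected reward function $r(S,\boldsymbol\mu)\ge0$. In round $t$ the player pulls $S(t)\in\mathcal I$ and observes the coordinates in $S(t)$ of a fresh draw from $D$. As in [22], this is the only feedback. The player knows $m$, the horizon $T\ge2$, a bound $K\le m$ on the sizes of super arms, and the constant $B$ below. All instances in this paper satisfy three assumptions.

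**Assumption 1.** $|r(S,\boldsymbol\theta)-r(S,\boldsymbol\theta')|\le B\|\boldsymbol\theta_S-\boldsymbol\theta'_S\|_1$ for all $S\in\mathcal I$ and $\boldsymbol\theta,\boldsymbol\theta'\in[0,1]^m$.

**Assumption 2.** $r(S,\boldsymbol\theta)$ is nondecreasing in each $\theta_i$.

**Assumption 3.** The outcomes of different base arms are independent.

An instance is *linear* if $r(S,\boldsymbol\theta)=\sum_{i\in S}\theta_i$. Let $N_i(t)$ be the number of observations of arm $i$ before round $t$. By Assumption 3, we may draw in advance a *table* of independent outcomes $X_{i,n}$, and reveal $X_{i,n}$ at the $n$-th observation of arm $i$. We write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence.

### 2.2 Approximation Oracles and Policies

Let $\lambda\in(0,1]$. A *$\lambda$-oracle* takes $\boldsymbol\theta\in[0,1]^m$ and returns $S\in\mathcal I$ with $r(S,\boldsymbol\theta)\ge\lambda\max_{S'}r(S',\boldsymbol\theta)$. It may be randomized, and it may depend on $T$ and on the past. It is *exact* if $\lambda=1$. With $r^*=\max_Sr(S,\boldsymbol\mu)$, define

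$$\Delta_S=\big(\lambda r^*-r(S,\boldsymbol\mu)\big)^+,\qquad Reg_\lambda(T)=\mathbb E\Big[\sum_{t=1}^T\Delta_{S(t)}\Big].$$

Thus $Reg_1$ is the ordinary regret. We assume that some gap is positive. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps. Let $\Delta_i$ be the smallest positive gap of a super arm containing $i$, or $\Delta_{\max}$ if there is none.

This is the definition used in [16]. The definition in [22] omits the positive part, so that good rounds can offset bad ones. Theorems 1–3 hold under both definitions, and Theorem 4 uses the one above.

**Definition 1.** Fix $\lambda\in(0,1)$ and $\gamma\in(0,1]$. A policy is *$\gamma$-tolerant* if, on each instance, the supremum of $Reg_\lambda(T)$ over all $\lambda$-oracles is at most $T^{1-\gamma+o(1)}$.

**Definition 2.** A policy is *oblivious* if it is given neither $\mathcal I$ nor $r$. In each round it may make finitely many oracle calls, on inputs chosen from the whole history. It then plays any super arm that the oracle has returned so far.

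A policy may depend on $\lambda$, but it is not told whether its oracle happens to be better than promised.

## 3 Oblivious Policies

### 3.1 Regret Lower Bound

**Theorem 1.** *Let $\lambda\in(0,1)$, $K\ge2$, $1\le J\le K$, $m=2JK$, $B=1$ and $0<\Delta<K/2$. There are an instance whose positive gaps all equal $\Delta$, and an exact oracle, on which every oblivious $\gamma$-tolerant policy satisfies*

$$\liminf_{T\to\infty}\frac{Reg_1(T)}{\log T}\ \ge\ \frac{\gamma J\Delta}{\mathrm{kl}(\frac12-\frac\Delta K,\frac12)}\ \ge\ \frac{\gamma mK}{8\Delta}.$$

*The same statement holds with a $\lambda$-oracle and $Reg_\lambda$ in place of the exact oracle and $Reg_1$.*

The middle expression is $\gamma K$ times the Lai–Robbins constant of the instance. It does not improve as $\lambda$ approaches $1$.

The reason is as follows. To reject a set of $K$ arms, it is enough to estimate their sum. But an approximation oracle may be hiding a super arm whose value depends on just one of them. A tolerant policy must therefore estimate these arms one by one, which takes $K$ times as many pulls.

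#### 3.1.1 Proof of Theorem 1

We first record the argument of [15] in the form that we need.

**Lemma 1.** *Let $0<\nu<x<1$ and $0<\kappa<\gamma$. Let $\Pr$ and $\Pr'$ describe two runs with the same policy and oracle. They differ only in that the arms of a set $V$ are Bernoulli with mean $\nu$ under $\Pr$ and with mean $x$ under $\Pr'$. Let $\mathcal E_T$ be an event determined by the first $t_T\le T$ rounds. Suppose that on $\mathcal E_T$ each arm of $V$ is observed at most $n_T=\kappa\log T/(|V|\,\mathrm{kl}(\nu,x))$ times in these rounds. If $\Pr'[\mathcal E_T]\le T^{-\gamma+o(1)}$, then $\Pr[\mathcal E_T]\to0$.*

*Proof.* Let $\Lambda_{i,n}$ be the log-likelihood ratio of $\nu$ against $x$ for $X_{i,1},\dots,X_{i,n}$. By the strong law, $\max_{n\le N}\Lambda_{i,n}/N\to\mathrm{kl}(\nu,x)$ under $\Pr$. So for $\kappa<\kappa'<\gamma$ and each $i\in V$,

$$\Pr\Big[\max_{n\le n_T}\Lambda_{i,n}>\frac{\kappa'\log T}{|V|}\Big]\to0.\tag{1}$$

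Outside these events, the likelihood ratio of the first $t_T$ rounds is at most $T^{\kappa'}$ on $\mathcal E_T$. Hence $\Pr[\mathcal E_T]\le o(1)+T^{\kappa'}\Pr'[\mathcal E_T]\to0$. ∎

We analyze the following instance.

**Problem 1.** There are $J$ disjoint *paths*, each a set of $K$ Bernoulli arms with mean $\nu=\frac12-\frac\Delta K$. Each path arm $i$ has a separate *tag* arm $\bar i$, whose outcome is always $0$. A *safe* super arm consists of the tag of one arm from each path. The family $\mathcal I$ consists of the paths, with reward $\sum_{i\in S}\theta_i$, and the safe super arms, with reward $K/2$.

The oracle $\Phi$ returns a best path if some path has reward above $K/2$. Otherwise it selects an arm with the smallest $\theta_i$ on each path and returns their tags. Remaining ties are broken by index.

The oracle $\Phi$ is exact, and every path has gap $\Delta$. Moreover,

$$\bar i\in\Phi(\boldsymbol\theta)\quad\Longrightarrow\quad\theta_i\le\tfrac12.\tag{2}$$

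Fix $x\in(\frac12,1)$ with $\lambda x\le\frac12$. For each path arm $i$ we build an alternative instance. We change $\mu_i$ to $x$, add the super arm $\{i\}$, and use the rewards

$$r_i(\{i\},\boldsymbol\theta)=\min\{\theta_i,x\},\qquad r_i(S,\boldsymbol\theta)=\begin{cases}\lambda/2,&S\in\mathcal I,\ \bar i\in S,\\ \lambda x,&S\in\mathcal I,\ \bar i\notin S.\end{cases}$$

Assumptions 1–3 hold with $B=1$.

The *same function* $\Phi$ is a $\lambda$-oracle for this instance. No reward exceeds $x$, so an output with reward $\lambda x$ is always valid. If the output contains $\bar i$, then by (2) no reward exceeds $\frac12$, so the reward $\lambda/2$ is also valid. For an oblivious policy, the two runs therefore differ only in the outcomes of arm $i$.

Let $M_i$ count the rounds with $\bar i\in S(t)$, and let $\Pr_i$ refer to the alternative instance. Its optimum is $x$, and the policy never plays $\{i\}$. So its approximation regret equals $\lambda(x-\frac12)\mathbb E_i[M_i]$, with or without the positive part. Tolerance and Markov's inequality give

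$$\Pr\nolimits_i[M_i\ge T/(2K)]\le T^{-\gamma+o(1)}.$$

Take $0<\kappa<\gamma$ and $n_T=\kappa\log T/\mathrm{kl}(\nu,x)$. By Lemma 1 with $V=\{i\}$, in Problem 1 we have

$$\Pr[M_i\ge T/(2K)\text{ and }N_i(T+1)\le n_T]\to0\quad\text{for every path arm }i.\tag{3}$$

If safe super arms are played at least $T/2$ times, then each path contains an arm with $M_i\ge T/(2K)$. Outside the $JK$ events in (3), every path is then played more than $n_T$ times. Thus, with probability tending to one, paths are played at least $\min\{T/2,Jn_T\}$ times. It follows that $Reg_1(T)\ge(1-o(1))J\Delta n_T$.

Letting $\kappa\uparrow\gamma$ and $x\downarrow\frac12$ proves the first inequality. The second follows from $\mathrm{kl}(\nu,\frac12)\le4\Delta^2/K^2$.

For the last statement, add to Problem 1 a super arm that consists of one path arm and has constant reward $K/(2\lambda)$. Then $\Phi$ is a $\lambda$-oracle and $\lambda r^*=K/2$. The run and the gaps of the played super arms are unchanged. ∎

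### 3.2 Regret Upper Bound

We now give an oblivious policy that attains this trade-off. Let $n_i(t)$ be the largest power of two that is at most $N_i(t)$. Let $\hat\mu_i(t)$ be the average of the first $n_i(t)$ observations of arm $i$. When $N_i(t)=0$, set $n_i(t)=1$ and $\hat\mu_i(t)=0$. For $\gamma\in[0,1]$, define

$$z=\log\big(2m(1+\log_2T)\big)+\frac\gamma2\log T,\qquad\theta_i(t)=\min\Big\{1,\ \hat\mu_i(t)+\sqrt{\frac{z+\eta_i(t)}{n_i(t)}}\Big\},\tag{4}$$

where the $\eta_i(t)$ are independent exponential variables with mean $1$.

> **Algorithm 1: Shifted Sampling with parameter $\gamma$**
>
> For $t=1,\dots,T$:
> 1. Draw $\boldsymbol\theta(t)$ according to (4).
> 2. Play $S(t)=\mathsf{Oracle}(\boldsymbol\theta(t))$ and record the outcomes.

Let $\Gamma=(\gamma K+\log2K)\log T+K\log2m$.

**Theorem 2.** *There is an absolute constant $\alpha_1$ such that Algorithm 1 satisfies the following.*

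*(a) For every $\lambda\in(0,1]$ and every $\lambda$-oracle,*
$$Reg_\lambda(T)\le\alpha_1\Big(\sum_i\frac{B^2\Gamma}{\Delta_i}+\Delta_{\max}T^{1-\gamma}\Big).$$

*(b) For every exact oracle,*
$$Reg_1(T)\le\alpha_1\Big(\frac{mB^2\Gamma}{\Delta_{\min}}+\Delta_{\max}\Big).$$

By (a), the policy is $\gamma$-tolerant. By (b), it matches Theorem 1 up to an absolute constant whenever $\gamma\ge(\log K)/K$. The two parts of the bonus in (4) have different costs. The fixed shift acts on all $K$ arms at once and costs $\gamma K$. The random terms are rarely large together and cost only $\log K$.

#### 3.2.1 Proof of Theorem 2

We use the following fact.

**Fact 1 (Hoeffding [11]).** If $\bar X$ is the average of $n$ independent $[0,1]$-valued variables with mean $\mu$, then $\Pr[n(\bar X-\mu)^2>y]\le2e^{-2y}$.

Let $\bar X_{i,n}$ be the average of $X_{i,1},\dots,X_{i,n}$, and define

$$\zeta_i=\Big(\max_{n\le T,\ n\text{ a power of two}}n(\bar X_{i,n}-\mu_i)^2-z\Big)^+,\qquad\Xi=\sum_i\zeta_i.$$

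These variables depend only on the table. Since $z\ge1$, for all $i$ and all $t\le T+1$ we have

$$|\hat\mu_i(t)-\mu_i|\le\sqrt{(z+\zeta_i)/n_i(t)}.\tag{5}$$

Call round $t$ *lucky* if $t=1$ or if $\eta_i(t)\ge\zeta_i$ for all $i$. By (4) and (5), $\boldsymbol\theta(t)\ge\boldsymbol\mu$ in every lucky round. Let $\ell(t)$ be the last lucky round up to and including $t$. Let $\omega_u$ be the number of consecutive unlucky rounds immediately after round $u$. Given the table and the first $u$ rounds, later rounds are lucky independently with probability $e^{-\Xi}$. Hence

$$\mathbb E[\,\omega_u\mid\text{table, rounds }1,\dots,u\,]\le e^{\Xi}-1.\tag{6}$$

Define the width of a super arm by

$$w_t(S)=\sum_{i\in S}\sqrt{\frac{2z}{n_i(t)}}+\sqrt{4\log T\sum_{i\in S}\frac1{n_i(t)}},\tag{7}$$

and write $w_t=w_t(S(t))$. The next two lemmas hold however the super arms are chosen. They are proved in Appendix A.

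**Lemma 2.** *We have $\mathbb E[e^\Xi]\le e$ and $\Pr[\Xi>0]\le T^{-\gamma}$. There is also an event $\mathcal G\subseteq\{\Xi\le4\log T\}$ with $\Pr[\neg\mathcal G]\le6/T$ on which, for all $t\le T$ and all $S$,*

$$\|\hat{\boldsymbol\mu}_S(t)-\boldsymbol\mu_S\|_1\le w_t(S),\qquad\|\boldsymbol\theta_S(t)-\hat{\boldsymbol\mu}_S(t)\|_1\le w_t(S).$$

**Lemma 3.** *Let $c,\delta_1,\dots,\delta_m>0$. Suppose that $0\le y_t\le cw_t$, and that $y_t>0$ implies $y_t\ge\delta_i$ for all $i\in S(t)$. Then*

$$\sum_{t=1}^Ty_t\le c^2\sum_i\frac{128Kz+64(3+\log2K)\log T}{\delta_i}=O\Big(\sum_i\frac{c^2\Gamma}{\delta_i}\Big).$$

The event $\neg\mathcal G$ contributes at most $6\Delta_{\max}$ to the regret. On $\mathcal G$, every lucky round $u$ satisfies

$$r(S(u),\boldsymbol\mu)\ge r(S(u),\boldsymbol\theta(u))-2Bw_u\ge\lambda r^*-2Bw_u.\tag{8}$$

The first step uses Assumption 1. The second uses the oracle guarantee and Assumption 2.

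**Part (a).** The event $\Xi>0$ contributes at most $\Delta_{\max}T^{1-\gamma}$. If $\Xi=0$, every round is lucky, so $\Delta_{S(t)}\le2Bw_t$ on $\mathcal G$. Apply Lemma 3 with $y_t=\Delta_{S(t)}$, $c=2B$ and $\delta_i=\Delta_i$.

**Part (b).** Fix $t$ and let $u=\ell(t)$. On $\mathcal G$,

$$r(S(t),\boldsymbol\theta(t))\ge r(S(u),\boldsymbol\theta(t))\ge r(S(u),\hat{\boldsymbol\mu}(t))\ge r(S(u),\boldsymbol\mu)-Bw_u\ge r^*-3Bw_u.$$

These steps use, in order, exactness, $\boldsymbol\theta(t)\ge\hat{\boldsymbol\mu}(t)$, $w_t(S(u))\le w_u$, and (8). Therefore $\Delta_{S(t)}\le2Bw_t+3Bw_{\ell(t)}$.

Put $y_t=5Bw_t\,\mathbb I[5Bw_t\ge\Delta_{\min}]$. A positive gap is at least $\Delta_{\min}$, so $\Delta_{S(t)}\le y_t+y_{\ell(t)}$. Thus the regret on $\mathcal G$ is at most $\sum_uy_u(2+\omega_u)$.

By (6), the expectation of this sum is at most $\mathbb E[(1+e^\Xi)\sum_uy_u]$. Lemma 3 bounds $\sum_uy_u$ by $O(mB^2\Gamma/\Delta_{\min})$ on every run, and Lemma 2 gives $\mathbb E[1+e^\Xi]\le1+e$. ∎

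## 4 Sampling with an Incumbent

In Theorem 2(b), exactness was used only once. It guaranteed that the oracle's answer is no worse than a super arm found earlier. A policy that can evaluate $r$ can make such a comparison itself. Set $\gamma=0$ in (4) and (7), and define the index

$$U_t(S)=r(S,\hat{\boldsymbol\mu}(t))+Bw_t(S).$$

> **Algorithm 2: Sampling with an Incumbent**
>
> For $t=1,\dots,T$:
> 1. Draw $\boldsymbol\theta(t)$ according to (4) with $\gamma=0$, and let $C(t)=\mathsf{Oracle}(\boldsymbol\theta(t))$.
> 2. If $t=1$ or $U_t(C(t))>U_t(S(t-1))$, set $S(t)=C(t)$. Otherwise set $S(t)=S(t-1)$.
> 3. Play $S(t)$ and record the outcomes.

### 4.1 Regret Upper Bound

**Theorem 3.** *There is an absolute constant $\alpha_2$ such that, for every $\lambda\in(0,1]$ and every $\lambda$-oracle, Algorithm 2 satisfies*

$$Reg_\lambda(T)\le\alpha_2\Big(\sum_i\frac{B^2(\log2K\cdot\log T+K\log2m)}{\Delta_i}+m\Delta_{\max}\Big).$$

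The policy does not need to know $\lambda$. Each round takes one oracle call, two evaluations of $r$ and $O(m)$ further operations. The leading term has the order proved in [22] for CTS with an exact oracle. On the instances of Theorem 1, it is smaller by a factor $\Omega(K/\log K)$ than that of every oblivious $1$-tolerant policy.

#### 4.1.1 Proof of Theorem 3

Let $d_t=\lambda r^*-U_t(S(t))$ be the amount by which the played index falls short of the benchmark. On $\mathcal G$ we have $r(S(t),\boldsymbol\mu)\ge U_t(S(t))-2Bw_t$, and so $\Delta_{S(t)}\le d_t^++2Bw_t$. Hence either $\Delta_{S(t)}\le4Bw_t$ or $\Delta_{S(t)}\le2d_t^+$. This gives

$$Reg_\lambda(T)\le T\Delta_{\max}\Pr[\neg\mathcal G]+\mathbb E\sum_t\Delta_{S(t)}\mathbb I[\Delta_{S(t)}\le4Bw_t]+2\,\mathbb E\Big[\mathbb I[\mathcal G]\sum_td_t^+\Big].$$

**The first term.** By Lemma 2, it is at most $6\Delta_{\max}$.

**The second term.** By Lemma 3 with $c=4B$ and $\delta_i=\Delta_i$, it is $O(\sum_iB^2\Gamma/\Delta_i)$.

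**The third term.** We show that a lucky round removes the shortfall, and that the shortfall grows very little between lucky rounds. On $\mathcal G$, a lucky round $t$ satisfies

$$U_t(S(t))\ge U_t(C(t))\ge r(C(t),\boldsymbol\theta(t))\ge\lambda r^*,$$

so $d_t\le0$. Next define

$$\rho_u=B\sum_i\Big(|\hat\mu_i(u+1)-\hat\mu_i(u)|+\big(\sqrt{2z}+\sqrt{4\log T}\big)\big(n_i(u)^{-1/2}-n_i(u+1)^{-1/2}\big)\Big).$$

Both terms of (7) are multiples of a norm of the vector $(n_i(t)^{-1/2})_{i\in S}$. So Assumption 1 and the triangle inequality give $U_{u+1}(S)\ge U_u(S)-\rho_u$ for every $S$. Step 2 ensures $U_{u+1}(S(u+1))\ge U_{u+1}(S(u))$, whatever the oracle returns. Hence $d_{u+1}\le d_u+\rho_u$, and on $\mathcal G$,

$$\sum_td_t^+\le\sum_t\sum_{u=\ell(t)}^{t-1}\rho_u\le\sum_u\rho_u\omega_u.\tag{9}$$

The last step holds because $\ell(t)\le u<t$ means that rounds $u+1,\dots,t$ are all unlucky.

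Let $L=z+4\log T$ and suppose that $\Xi\le4\log T$. The first change of $\hat\mu_i$ is at most $1$. By (5), its change when $n_i$ goes from $2^j$ to $2^{j+1}$ is at most $\sqrt L\,(2^{-j/2}+2^{-(j+1)/2})$. So all its changes add up to at most $7\sqrt L$. The changes of $n_i^{-1/2}$ add up to at most $1$, and $\sqrt{2z}+\sqrt{4\log T}\le2\sqrt L$. Therefore $\sum_u\rho_u\le9Bm\sqrt L$.

The variable $\rho_u$ is determined by the first $u$ rounds. By (9), (6) and Lemma 2,

$$\mathbb E\Big[\mathbb I[\mathcal G]\sum_td_t^+\Big]\le\mathbb E\Big[\mathbb I[\Xi\le4\log T]\,(e^\Xi-1)\sum_u\rho_u\Big]\le9(e-1)Bm\sqrt L.$$

**Sum of all the terms.** For each $i$ we have $2B\sqrt L\le B^2L/\Delta_i+\Delta_{\max}$, and $L=O(\Gamma)$. So the three terms add up to $O(\sum_iB^2\Gamma/\Delta_i+m\Delta_{\max})$. With $\gamma=0$, this is the claim. ∎

## 5 Linear Reward Case

Theorem 1 uses a reward function that is hidden from the policy, and an instance with many optimal super arms. For the usual index policies, neither feature is needed.

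**Definition 3.** A policy is *arm-wise* if it plays $\mathsf{Oracle}(\boldsymbol\theta(t))$ and the conditional law of each $\theta_i(t)$, given the past, is a distribution $Q_{i,t}(\cdot\mid X_{i,1},\dots,X_{i,N_i(t)})$ on $[0,1]$. The rules $Q_{i,t}$ may depend on $m$, $K$, $T$ and $\lambda$, but not on $\mathcal I$. The coordinates of $\boldsymbol\theta(t)$ may be coupled in any way.

**Definition 4.** An arm-wise policy is *calibrated* if for each $\varepsilon>0$ there is $c(\varepsilon)>0$, independent of $T$, with the following property. For all $i$, $t$, $\mu$ and $c(\varepsilon)\log T\le n<t$, the rule $Q_{i,t}$ applied to $n$ independent Bernoulli$(\mu)$ outcomes gives $|\theta_i-\mu|\le\varepsilon$ with probability at least $1-T^{-3}$.

Calibration asks only that the input for a well-observed arm be close to its mean. On Bernoulli outcomes, CUCB, its KL-UCB version [8], CTS and Algorithm 1 are all arm-wise and calibrated.

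**Problem 2.** The reward is linear, and the super arms are $J\ge2$ disjoint paths of $K$ Bernoulli arms, so that $m=JK$. The arms of the first path $P_1$ have mean $\frac12$. All other arms have mean $\nu=\frac12-\frac\Delta K$. The oracle is exact and breaks ties by index.

### 5.1 Regret Lower Bound

**Theorem 4.** *Let $\lambda\in(0,1)$ and $K\ge2+1/(1-\lambda)$. Suppose that, on linear Bernoulli instances, a calibrated arm-wise policy is $\gamma$-tolerant and has $Reg_1(T)\le T^{o(1)}$ with exact oracles. Then for all sufficiently small $\Delta>0$, its regret on Problem 2 satisfies*

$$\liminf_{T\to\infty}\frac{Reg_1(T)}{\log T}\ge\frac{\gamma(J-1)\Delta}{\mathrm{kl}(\nu,\frac12)}\ge\frac{\gamma(m-K)K}{4\Delta}.$$

The proof is in Appendix B. Its main step is the next lemma, in which $n_0=c(1/K)\log T$.

**Lemma 4.** *Under the hypotheses of Theorem 4, let $0<\nu<x<x'<1$, $0<\kappa<\gamma$ and $n_1=\kappa\log T/\mathrm{kl}(\nu,x')$. On any Bernoulli instance with $\mu_i=\nu$, and with any oracle,*

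$$\sum_{T/2<t\le T}\Pr[\,n_0\le N_i(t)\le n_1\text{ and }\theta_i(t)\le x\,]=o(T).$$

In words, consider an arm with at least $n_0$ observations. In almost all late rounds, its input exceeds any fixed $x>\mu_i$ for which $N_i(t)\,\mathrm{kl}(\mu_i,x)$ is below $\gamma\log T$ by a constant factor. This is the behavior of the KL-UCB index at level $\gamma\log T$. Optimism is known to be sufficient for tolerance [3], and Lemma 4 shows that in this class it is also necessary.

## 6 Conclusion and Future Work

We have shown that two findings of [22], the gain from independence and the failure under approximation oracles, are linked. For oblivious policies, an approximation regret exponent of $1-\gamma$ costs a factor of order $\gamma K$ in the logarithmic regret. Comparing each proposal with the previous super arm removes this cost.

Several questions remain open. Theorem 1 covers $m\le2K^2$, and we do not know whether its bound keeps growing with $m$ for all oblivious policies. Our upper bounds need a monotone reward, which CTS with an exact oracle does not. It would also be useful to extend Algorithm 2 to probabilistically triggered arms, and to rewards that can only be estimated by simulation.

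## Appendix A Proof of Lemmas in Section 3.2.1

### A.1 Proof of Lemma 2

Fact 1 and a union bound give, for $y\ge0$,

$$\Pr[\zeta_i>y]\le2(1+\log_2T)e^{-2z-2y}\le T^{-\gamma}e^{-2y}/m.$$

Taking $y=0$ yields $\Pr[\Xi>0]\le T^{-\gamma}$. Also

$$\mathbb E[e^{\zeta_i}]=1+\int_0^\infty e^y\Pr[\zeta_i>y]\,dy\le1+\frac1m.$$

The $\zeta_i$ are independent by Assumption 3, so $\mathbb E[e^\Xi]\le(1+1/m)^m\le e$.

Let $h_i(t)=(\eta_i(t)-\log m)^+$ and $H(t)=\sum_ih_i(t)$. Since $\Pr[h_i(t)>y]=e^{-y}/m$, the same calculation gives $\mathbb E[e^{H(t)/2}]\le e$.

Let $\mathcal G$ be the event that $\Xi\le4\log T$ and $H(t)\le4\log T$ for all $t\le T$. By Markov's inequality, $\Pr[\neg\mathcal G]\le e/T^4+e/T\le6/T$. On $\mathcal G$, inequality (5) and Cauchy–Schwarz give

$$\|\hat{\boldsymbol\mu}_S(t)-\boldsymbol\mu_S\|_1\le\sum_{i\in S}\sqrt{\frac z{n_i(t)}}+\sqrt{\Xi\sum_{i\in S}\frac1{n_i(t)}}\le w_t(S).$$

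Finally, $z\ge\log m$ implies $z+\eta_i(t)\le2z+h_i(t)$. The same argument, with $2z$ and $H(t)$ in place of $z$ and $\Xi$, bounds $\|\boldsymbol\theta_S(t)-\hat{\boldsymbol\mu}_S(t)\|_1$. ∎

### A.2 Proof of Lemma 3

Consider a round with $y=y_t>0$, and write $k_i=N_i(t)+1\le2n_i(t)$. Put $a=16c^2z$ and $b=32c^2\log T$. By (7), at least one of the following holds:

$$\text{(I)}\quad y\le\sum_{i\in S(t)}\sqrt{a/k_i},\qquad\qquad\text{(II)}\quad y^2\le\sum_{i\in S(t)}b/k_i.$$

We allocate $y$ to the arms of $S(t)$ using the functions

$$f_i(k)=2\sqrt{\frac ak}\ \mathbb I\Big[k\le\frac{4K^2a}{\delta_i^2}\Big],\qquad g_i(k)=2\min\Big\{\sqrt{\frac bk},\frac b{k\delta_i}\Big\}\ \mathbb I\Big[k\le\frac{2Kb}{\delta_i^2}\Big].$$

In case (I), each arm with $f_i(k_i)=0$ contributes at most $\delta_i/(2K)\le y/(2K)$ to the sum. The other arms contribute at least $y/2$, so $\sum_{i\in S(t)}f_i(k_i)\ge y$.

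In case (II), first suppose that some arm has $b/k_i\ge y^2$. Then $g_i(k_i)\ge y$, because $y\ge\delta_i$. Otherwise, every arm of $S(t)$ satisfies

$$\min\Big\{\sqrt{\frac b{k_i}},\frac b{k_i\delta_i}\Big\}\ge\frac b{k_iy}.$$

The arms with $g_i(k_i)=0$ contribute at most $y^2/2$ in total to the sum in (II). Hence $\sum_{i\in S(t)}g_i(k_i)\ge(2/y)(y^2/2)=y$.

Each pair $(i,k)$ is charged in at most one round. Using $\sum_{k\le n}k^{-1/2}\le2\sqrt n$, and splitting the second sum at $b/\delta_i^2$, we get

$$\sum_{k\ge1}f_i(k)\le\frac{8Ka}{\delta_i},\qquad\sum_{k\ge1}g_i(k)\le\frac{4b}{\delta_i}+\frac{2b}{\delta_i}(1+\log2K).$$

This proves the explicit bound. Finally, $K\log(1+\log_2T)\le K\log K+1+\log_2T$ and $K\le m$, so $Kz=O(\Gamma)$. ∎

## Appendix B Proof of Theorem 4

For an arm-wise policy and any Borel set $F$,

$$\Pr[N_j(t)=n,\ \theta_j(t)\in F]=\mathbb E\big[\mathbb I[N_j(t)=n]\,Q_{j,t}(F\mid X_{j,1},\dots,X_{j,n})\big].\tag{10}$$

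Let $\mathcal A(\varepsilon)$ be the event that $|\theta_j(t)-\mu_j|\le\varepsilon$ for all $j$ and $t\le T$ with $N_j(t)\ge c(\varepsilon)\log T$. Drop the indicator in (10) and sum over $j$, $t$ and $n$. Calibration then gives $\Pr[\neg\mathcal A(\varepsilon)]\le m/T$ on every Bernoulli instance and for every oracle. Below we write $\theta(S)=\sum_{j\in S}\theta_j$, and similarly $\mu(S)$.

### B.1 Proof of Lemma 4

Put $A=1/(1-\lambda)$, $\bar x=(x+x')/2$ and $\varepsilon=\lambda(x'-x)/(4K)$. We test the policy on a linear Bernoulli instance with three nested super arms

$$Z\subset W\subset W\cup\{i\}.$$

The set $Z$ has $K-2$ arms with equal means and $\mu(Z)=\lambda(A+\bar x)$. This is possible because $\lambda(A+\bar x)=A-1+\lambda\bar x\le K-2$. The set $W$ has one more arm, with mean $1-\lambda\bar x$, so that $\mu(W)=A$. Arm $i$ has mean $x'$, and the remaining arms are unused. Thus $\Delta_Z=\lambda(x'-x)/2$. We write $\Pr'$ and $\mathbb E'$ for this instance.

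Take $T$ so large that $n_1$ and $c(\varepsilon)\log T$ are at most $\lfloor T/2\rfloor$. Fix an integer $n\in[n_0,n_1]$. Call $S$ *admissible* if $\theta(S)\ge\lambda\,\theta(W\cup\{i\})$. We use the following $\lambda$-oracle.

- In rounds $1,\dots,n$, it returns $W\cup\{i\}$.
- In rounds $n<t\le T/2$, it returns the first admissible set among $W$ and $W\cup\{i\}$.
- In rounds $t>T/2$, it returns the first admissible set among $Z$, $W$ and $W\cup\{i\}$.

Suppose that $\mathcal A(1/K)\cap\mathcal A(\varepsilon)$ holds. After round $n$ we have $\theta(W)\ge A-1=\lambda/(1-\lambda)$. Hence $\theta(W)\ge\lambda(\theta(W)+1)$, and $W$ is admissible. So $N_i(t)=n$ for all $t>n$.

For $t>T/2$, every arm of $W$ has at least $\lfloor T/2\rfloor$ observations. If also $\theta_i(t)\le x$, then

$$\theta(Z)\ge\lambda(A+\bar x)-K\varepsilon\ge\lambda(A+K\varepsilon+x)\ge\lambda\,\theta(W\cup\{i\}),$$

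so $Z$ is played.

Let $q_{t,n}=Q_{i,t}([0,x]\mid X_{i,1},\dots,X_{i,n})$. By (10), for $t>T/2$,

$$\mathbb E'[q_{t,n}]\le\Pr{}'[N_i(t)=n,\ \theta_i(t)\le x]+\Pr{}'[N_i(t)\ne n]\le\Pr{}'[S(t)=Z]+\frac{4m}T.$$

The test instance depends on neither $n$ nor $T$. So tolerance gives, uniformly in $n$,

$$\sum_{T/2<t\le T}\mathbb E'[q_{t,n}]\le\frac{Reg_\lambda(T)}{\Delta_Z}+4m\le T^{1-\gamma+o(1)}.\tag{11}$$

The left side of (11) depends only on the rules $Q_{i,t}$ and on $n$ Bernoulli$(x')$ variables. We can therefore use it in the instance of the lemma, where $\mu_i=\nu$. Let $\Lambda_{i,n}$ be the log-likelihood ratio of $\nu$ against $x'$, and take $\kappa<\kappa'<\gamma$. Conditioning as in (10),

$$\Pr[N_i(t)=n,\ \Lambda_{i,n}\le\kappa'\log T,\ \theta_i(t)\le x]\le\mathbb E\big[\mathbb I[\Lambda_{i,n}\le\kappa'\log T]\,q_{t,n}\big]\le T^{\kappa'}\mathbb E'[q_{t,n}].$$

Now sum over $t$ and $n$, and use (1) for the event that some $\Lambda_{i,n}$ with $n\le n_1$ exceeds $\kappa'\log T$. The sum in the lemma is at most $o(T)+n_1T^{\kappa'+1-\gamma+o(1)}=o(T)$. ∎

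### B.2 Main Proof of Theorem 4

Let $\Delta$ be so small that $K\,c(1/K)\,\mathrm{kl}(\nu,\frac12)<\frac12$. Choose $\frac12<x<x'<1$ such that $K\,c(1/K)\,\mathrm{kl}(\nu,x')<\frac12$. Take $\kappa$ and $n_1$ as in Lemma 4.

Fix a suboptimal path $P$, and let $N_P(t)$ be the common counter of its arms. If $N_P(t)\le n_1$, then at least one of the following events occurs:

1. $S(t)\ne P_1$.
2. $\theta_j(t)>x$ for some $j\in P_1$.
3. $N_P(t)<n_0$.
4. $n_0\le N_P(t)\le n_1$ and $\theta_i(t)\le x$ for some $i\in P$.

Indeed, if events 2–4 fail, then $\theta(P)>Kx\ge\theta(P_1)$, so the exact oracle does not return $P_1$. We show that the probabilities of each event, summed over $T/2<t\le T$, add up to $o(T)$.

**The first event.** Its expected number of occurrences is at most $Reg_1(T)/\Delta\le T^{o(1)}$.

**The second event.** By Markov's inequality, with probability tending to one $P_1$ is played at least $T/4$ times in the first $\lfloor T/2\rfloor$ rounds. For large $T$, the event $\mathcal A(x-\frac12)$ then rules out the second event.

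**The third event.** Let $\mathcal E_T$ be the event that $P$ is played fewer than $n_0$ times in the first $\lfloor T/2\rfloor$ rounds. If all arms of $P$ had mean $x'$, then $P$ would be the unique optimum, and Markov's inequality would give $\Pr'[\mathcal E_T]\le T^{-1+o(1)}$. By our choice of $x'$, we have $n_0\le\frac12\log T/(K\,\mathrm{kl}(\nu,x'))$. So Lemma 1, with $V=P$ and exponents $\frac12<1$, gives $\Pr[\mathcal E_T]\to0$.

**The fourth event.** Apply Lemma 4 to each of the $K$ arms of $P$.

**Sum of all the terms.** Since $N_P(t)\le N_P(T+1)$, we obtain

$$\frac T2\,\Pr[N_P(T+1)\le n_1]\le\sum_{T/2<t\le T}\Pr[N_P(t)\le n_1]=o(T).$$

This holds for each of the $J-1$ suboptimal paths, so $Reg_1(T)\ge(1-o(1))(J-1)\Delta n_1$. Letting $\kappa\uparrow\gamma$ and $x'\downarrow\frac12$ proves the first inequality. The second follows from $\mathrm{kl}(\nu,\frac12)\le4\Delta^2/K^2$. ∎
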